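# A COUNTEREXAMPLE AND AN EXPONENTIAL LOWER BOUND FOR SQP-BASED LOCAL REGULARIZATION OF COMPLEMENTARITY OR VANISHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local regularization of mathematical programs with equilibrium or vanishing constraints (MPECs or MPVCs) has two attractive properties. Limits of its KKT points are C-stationary (T-stationary for MPVCs) under a CPLD-type condition, and strictly complementary solutions already solve the regularized problem for a positive parameter. We show that neither advantage carries over to SQP steps, computed in exact arithmetic. First, we consider warm-started full steps with bounded positive semidefinite matrices and an at least geometrically decreasing parameter. If these iterates converge, their limit is C- or T-stationary under the tailored LICQ. For every regularization function, this fails for a linear problem in five variables satisfying the tailored MFCQ and CRCQ. Second, we construct a linear MPEC with $l$ complementarity constraints which satisfies MPEC-LICQ everywhere and whose solution is the only KKT point of each regularized problem with $t\le1$. From a suitable feasible point, any method whose search directions satisfy the linearized constraints, and whose parameters are nonincreasing and at most $1/4$, needs $2^l$ different parameters to reach this solution. For affine constraints and strictly complementary starting points, the number $2^l$ is best possible.

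**Key Words:** Mathematical programs with equilibrium constraints, Mathematical programs with vanishing constraints, Local regularization, Sequential quadratic programming, Lower bounds.

## 1 Introduction

This paper deals with the *mathematical program with equilibrium constraints* (MPEC)

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g(x)\le 0,\quad h(x)=0,\\ & G_i(x)\ge0,\ H_i(x)\ge0,\ G_i(x)H_i(x)=0\quad\forall i=1,\dots,l,\end{array}\tag{1}$$

and with the *mathematical program with vanishing constraints* (MPVC)

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g(x)\le 0,\quad h(x)=0,\\ & H_i(x)\ge0,\ G_i(x)H_i(x)\le0\quad\forall i=1,\dots,l.\end{array}\tag{2}$$

The data $f,G_i,H_i:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ are continuously differentiable.

Regularization methods replace these problems by standard programs $P(t)$ with $t\downarrow0$. The global method of Scholtes [13] enlarges the feasible set along both half-axes of the complementarity condition, whereas the local method of Steffensen (Veelken) and Ulbrich [14, 16] does so only near the origin. Hoheisel, Kanzow, and Schwartz [4] proved that limits of KKT points of the local method are C-stationary under MPEC-CPLD, and they extended the method to MPVCs, where the corresponding conclusion is T-stationarity, cf. [6, Theorem 3.5]. At the end of [4, Section 4], they also observe that $t$ need not tend to zero if the solution is strictly complementary.

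These results take the KKT points of $P(t)$ as given. Kanzow and Schwartz [7] replaced them by $\varepsilon$-KKT points and found that only weak stationarity remains. See [6, Theorem 3.6] for MPVCs and [10] for a recent discussion of inexactness in other schemes. In that model, the approximate KKT points may be selected independently for each $t$. It is therefore left open whether a solver, started at the previous iterate, would ever produce a bad sequence.

We answer this question for sequential quadratic programming (SQP) and determine how far the two findings of [4] extend.

Our first result concerns the basic scheme in Algorithm 3.1, which uses warm starts, full steps, bounded positive semidefinite matrices, and parameters with $t_{k+1}\le\sigma t_k$ for some $\sigma<1$. If its iterates converge and the tailored CPLD holds at the limit, then the sign condition of C- or T-stationarity can be met for each index *separately* (Theorem 3.2). Hence the loss of stationarity from [7] does not occur under the tailored LICQ, or with only one biactive index. However, the sign conditions need not hold *simultaneously*. For each regularization function and each $\sigma$, Theorem 3.5 gives a linear problem with $l=2$ which satisfies the tailored MFCQ and CRCQ, and on which the algorithm converges to a point that is not C- or T-stationary. Smaller inner tolerances do not help. Thus, for this algorithm, LICQ cannot be weakened to any of the conditions used in [4].

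Our second result applies to all methods whose search directions satisfy the linearized constraints and which never increase $t$. Theorem 4.3 gives a linear MPEC satisfying MPEC-LICQ for which one KKT point of one problem $P(t)$, $t\le1$, would reveal the solution. Nevertheless, such a method needs $2^l$ different parameters when it starts from a certain feasible point with $t\le1/4$. Proposition 4.4 shows that this count is sharp.

Both results rest on the fact that a linearized step cannot leave the region where the constraints are relaxed. No novelty is claimed for this elementary one-step property (Lemma 2.4), and the use of SQP solvers for $P(t)$ goes back to [14, 16]. The idea of defeating a whole class of methods through their linearized constraints is due to Wächter and Biegler [17]. The example in Section 4 is in the tradition of Klee and Minty [9] and Murty [11], and it uses the familiar iterated folding of an interval, cf. [15]. SQP-type methods for the unregularized MPEC and their limits are studied in [1, 3, 8, 12].

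Section 2 collects the required definitions and describes the linearization of $P(t)$. Section 3 contains the convergence theorem and the counterexample, and Section 4 the lower bound. Section 5 comments on the scope of the results.

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\operatorname{supp}(w)$ is the set of indices of the nonzero components of $w$.

## 2 Preliminaries

### 2.1 Stationarity and Constraint Qualifications

We treat (1) and (2) in a common notation. For $w=(\lambda,\mu,\gamma,\nu)$, define the matrix $A(x)$ by

$$A(x)w:=\sum_{i=1}^m\lambda_i\nabla g_i(x)+\sum_{i=1}^p\mu_i\nabla h_i(x)-\sum_{i=1}^l\gamma_i\nabla G_i(x)-\sum_{i=1}^l\nu_i\nabla H_i(x).$$

Let $x^*$ be feasible. An index $i$ is *biactive* if $G_i(x^*)=H_i(x^*)=0$. Let $W(x^*)$ be the cone of all $w$ with

$$\lambda_i\ge0,\quad \lambda_ig_i(x^*)=0,\quad \gamma_iG_i(x^*)=0,\quad \nu_iH_i(x^*)=0\qquad\forall i.$$

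In the MPVC case, we require in addition that $\gamma\le0$, and that $\nu_i\ge0$ whenever $G_i(x^*)<0$. The MPVC multipliers of [4] are $\eta^G=-\gamma$ and $\eta^H=\nu$. We put

$$\Lambda(x^*):=\{w\in W(x^*)\mid\nabla f(x^*)+A(x^*)w=0\}$$

and note that this set is convex.

**Definition 2.1** *A feasible point $x^*$ is called*

*(a)* weakly stationary *if $\Lambda(x^*)\neq\emptyset$;*

*(b)* C-stationary *(for an MPEC) or* T-stationary *(for an MPVC, see [2]) if some $w\in\Lambda(x^*)$ satisfies $\gamma_i\nu_i\ge0$ for all $i$.*

For $w\in W(x^*)$, the product $\gamma_i\nu_i$ vanishes unless $i$ is biactive. We call a column of $A$ *active* if the corresponding function vanishes at $x^*$. The constraint qualifications of [4] then take the following form, where "tailored" stands for the prefix MPEC or MPVC.

**Definition 2.2** *A feasible point $x^*$ satisfies the tailored*

*(a)* LICQ *if the active columns of $A(x^*)$ are linearly independent;*

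*(b)* MFCQ *if $A(x^*)w=0$ and $w\in W(x^*)$ imply $w=0$;*

*(c)* CRCQ *if every set of active columns of $A(x)$ has constant rank near $x^*$;*

*(d)* CPLD *if, for each nonzero $w\in W(x^*)$ with $A(x^*)w=0$, the columns of $A(x)$ indexed by $\operatorname{supp}(w)$ are linearly dependent for all $x$ near $x^*$.*

Condition (a) implies (b) and (c), and each of these implies (d). Affine constraints always satisfy (c). Under (d), local minimizers are M-stationary by [4, Lemmas 3.3 and 4.3], and hence C- or T-stationary.

### 2.2 The Regularized Problems and Their Linearizations

As in [4, 14], a *regularization function* is a function $\theta\in C^2[-1,1]$ with $\theta(\pm1)=1$, $\theta'(\pm1)=\pm1$, $\theta''(\pm1)=0$, and $\theta''>0$ on $(-1,1)$. These conditions imply $|\theta'(s)|<1$ and $|s|<\theta(s)<1$ for $|s|<1$. From now on, $\theta$ is an arbitrary fixed regularization function. For $t>0$, let

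$$\varphi(a;t):=\begin{cases}|a|,&\text{if }|a|\ge t,\\ t\theta(a/t),&\text{if }|a|<t,\end{cases}\qquad \Phi(u,v;t):=u+v-\varphi(u-v;t).$$

The regularized problem $P(t)$ is

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g(x)\le0,\quad h(x)=0,\\ & H_i(x)\ge0,\quad \Phi(G_i(x),H_i(x);t)\le0\quad\forall i=1,\dots,l,\\ & G_i(x)\ge0\quad\forall i=1,\dots,l\quad\text{(in the MPEC case only)}.\end{array}$$

The function $\Phi(\cdot;t)$ is concave and continuously differentiable, and

$$\Phi(u,v;t)=2\min\{u,v\}-\big(\varphi(u-v;t)-|u-v|\big).\tag{3}$$

The term in parentheses vanishes if $|u-v|\ge t$ and belongs to $(0,t]$ otherwise.

Let $\hat\gamma_i,\hat\nu_i,\delta_i\ge0$ be multipliers for $G_i\ge0$, $H_i\ge0$ and the $i$th $\Phi$-constraint, where $\hat\gamma_i:=0$ for MPVCs. We always combine them into

$$\gamma_i:=\hat\gamma_i-\delta_i(1-\pi_i),\qquad \nu_i:=\hat\nu_i-\delta_i(1+\pi_i),\tag{4}$$

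where $\pi_i:=\varphi'(G_i(x)-H_i(x);t)\in[-1,1]$. The gradient of the Lagrangian of $P(t)$ then equals $\nabla f(x)+A(x)w$.

**Lemma 2.3** *Let $t>0$.*

*(a) If $u,v>0$ and $\Phi(u,v;t)\le0$, then $u+v\le t$.*

*(b) For $0<t'<t$, we have $\Phi(u,v;t')\le\Phi(u,v;t)+t-t'$. The two values of $\Phi$ coincide if $|u-v|\ge t$.*

*(c) At a KKT point $x$ of $P(t)$, we have $\gamma_i\nu_i\ge0$ for all $i$. If $G_i(x)\ge t$, then $H_i(x)=0$ and $\gamma_i=0$.*

**Proof.** (a) By (3), we have $|u-v|<t$. Hence $u+v\le t\theta((u-v)/t)\le t$.

(b) The continuous function $t\mapsto\varphi(a;t)$ is constant for $t\le|a|$. For $t>|a|$ and $s=a/t$, its derivative is $\theta(s)-s\theta'(s)$, which is at most $\theta(0)<1$ by convexity.

(c) If $G_i(x)\ge t$, then (a) gives $H_i(x)=0$. Thus $\pi_i=1$ and $\hat\gamma_i=0$, so $\gamma_i=0$. Similarly, $H_i(x)\ge t$ gives $G_i(x)\le0$ and $\nu_i=0$. Now let both values be less than $t$. If $\delta_i=0$, then $\gamma_i,\nu_i\ge0$. If $\delta_i>0$, the $\Phi$-constraint is active, and (3) shows that $G_i(x),H_i(x)>0$. Hence $\hat\gamma_i=\hat\nu_i=0$ and $\gamma_i,\nu_i\le0$. $\square$

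Let $L(x;t)$ be the polyhedron of all $y$ satisfying the constraints of $P(t)$ linearized at $x$. To describe it, define for $|s|<1$ the continuous functions

$$c(s):=\frac{1+\theta'(s)}{1-\theta'(s)}>0,\qquad R(s):=\frac{\theta(s)-s\theta'(s)}{1-\theta'(s)}.$$

We write $\tilde c,\tilde R$ for the same functions formed with the regularization function $s\mapsto\theta(-s)$. They take the place of $c,R$ when the roles of $G_i$ and $H_i$ are interchanged.

**Lemma 2.4** *Let $x,y\in\mathbb R^n$ and $s:=(G_i(x)-H_i(x))/t$. Let $\hat G_i,\hat H_i$ be the values at $y$ of the linearizations of $G_i,H_i$ at $x$.*

*(a) The $i$th linearized $\Phi$-constraint is, up to a positive factor,*

$$\hat G_i\le0\ \text{ if } s\le-1,\qquad \hat G_i+c(s)\hat H_i\le tR(s)\ \text{ if }|s|<1,\qquad \hat H_i\le0\ \text{ if }s\ge1.$$

*(b) If $|s|<1$, then $\max\{0,s\}<R(s)<1$.*

*(c) Let $G_i,H_i$ be affine and $y\in L(x;t)$. If $G_i-H_i<t$ holds at $x$, then it holds on the whole segment $[x,y]$. In the MPEC case, the same is true for $H_i-G_i<t$.*

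**Proof.** (a) The linearized constraint reads

$$\hat G_i+\hat H_i-\varphi(ts;t)-\varphi'(ts;t)(\hat G_i-\hat H_i-ts)\le0,$$

and it remains to insert the definition of $\varphi$.

(b) The number $R(s)$ is the zero of the strictly decreasing affine function $r\mapsto\theta(s)+\theta'(s)(r-s)-r$. This function is positive at $r=0$ and $r=s$, because $\theta(s)>|s|$. It is negative at $r=1$, because $\theta$ is strictly convex and $\theta(1)=1$.

(c) Since $s<1$ and $H_i(y)\ge0$, statements (a) and (b) yield $G_i(y)-H_i(y)\le G_i(y)<t$. The claim for the segment follows by convexity, and the last assertion by symmetry. $\square$

## 3 Limits of Local Regularization with SQP Steps

### 3.1 The Algorithm and a Convergence Result

We consider the following implementation of the local regularization method.

**Algorithm 3.1**

(S.0) Choose $x^0\in\mathbb R^n$, $\beta\ge0$, $\sigma\in(0,1)$, and positive sequences $\{t_k\}$, $\{\varepsilon_k\}$ with $t_{k+1}\le\sigma t_k$ and $\varepsilon_k\to0$. Set $k:=0$.

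(S.1) Set $x^{k,0}:=x^k$ and $j:=0$.

(S.2) Put $x:=x^{k,j}$ and choose any symmetric positive semidefinite matrix $B$ with $\|B\|\le\beta$. Let $x^{k,j+1}$ solve

$$\min_y\ \nabla f(x)^T(y-x)+\tfrac12(y-x)^TB(y-x)\quad\text{s.t.}\quad y\in L(x;t_k).\tag{5}$$

(S.3) If $\|x^{k,j+1}-x^{k,j}\|\le\varepsilon_kt_k$, set $x^{k+1}:=x^{k,j+1}$, increase $k$ by one, and go to (S.1). Otherwise, increase $j$ by one and go to (S.2).

We call a run *well defined* if all its subproblems (5) are solvable and each inner loop terminates. The next result shows what remains of [4, Theorems 3.4 and 4.12]. The reduction to linearly independent gradients in its proof is taken from [4, 14].

**Theorem 3.2** *Suppose that the sequence of all iterates $x^{k,j}$ of a well defined run converges to $x^*$. Then $x^*$ is feasible. If the tailored CPLD holds at $x^*$, then the following statements are true.*

*(a) The point $x^*$ is weakly stationary.*

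*(b) For each index $i$, there is a $w\in\Lambda(x^*)$, depending on $i$, with $\gamma_i\nu_i\ge0$.*

*(c) If the tailored LICQ holds at $x^*$, or if at most one index is biactive, then $x^*$ is C- or T-stationary, respectively.*

**Proof.** Number the subproblems (5) consecutively. Let the $q$th one have linearization point $y^q$, solution $y^{q+1}$ and parameter $\tau_q$. The linearized values of $g,h,G_i,H_i$ at $y^{q+1}$ converge to the values of these functions at $x^*$. By concavity, $\Phi(\hat G_i,\hat H_i;\tau_q)\le0$, so (3) gives $\min\{G_i(x^*),H_i(x^*)\}\le0$. Together with the remaining constraints, this shows that $x^*$ is feasible.

(a) The KKT conditions of (5) and the convention (4) provide vectors $w^q$ with

$$\nabla f(y^q)+A(y^q)w^q\to0.$$

For large $q$, we have $w^q\in W(x^*)$, for the following reasons.

- If $g_i(x^*)<0$, the linearized constraint is inactive, so $\lambda_i^q=0$.
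- If $G_i(x^*)>0$, then $\pi_i=1$ and $\hat\gamma_i=0$, so $\gamma_i^q=0$.
- If $H_i(x^*)>0$, then $\pi_i=-1$ and $\hat\nu_i=0$, so $\nu_i^q=0$.
- In the MPVC case, $\gamma^q\le0$. If $G_i(x^*)<0$, the linearized $\Phi$-constraint is $\hat G_i\le0$ and is inactive, so $\gamma_i^q=0\le\nu_i^q$.

Let us say that $w$ *conforms* to $w'$ if each nonzero component of $w$ has the same strict sign as the corresponding component of $w'$. By Carathéodory's theorem for cones, there is a vector $\bar w^q$ conforming to $w^q$ such that $A(y^q)\bar w^q=A(y^q)w^q$ and the columns of $A(y^q)$ indexed by $\operatorname{supp}(\bar w^q)$ are linearly independent. In particular, $\bar w^q\in W(x^*)$ for large $q$.

Suppose that $\|\bar w^q\|\to\infty$ along a subsequence. Along a further subsequence, $\bar w^q/\|\bar w^q\|$ tends to a nonzero $w\in W(x^*)$ with $A(x^*)w=0$, and eventually $\operatorname{supp}(w)\subseteq\operatorname{supp}(\bar w^q)$. This contradicts CPLD. Hence $\{\bar w^q\}$ is bounded, and all its accumulation points belong to $\Lambda(x^*)$.

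(b) Assume that $\gamma_i\nu_i<0$ on all of $\Lambda(x^*)$. By convexity, either $\gamma_i<0<\nu_i$ on the whole set or $\nu_i<0<\gamma_i$ on the whole set. The second case can only occur for MPECs and is symmetric to the first, so we consider the first case.

All accumulation points of the bounded sequence $\{\bar w^q\}$ have this sign pattern, and $\bar w^q$ conforms to $w^q$. Hence $\gamma_i^q<0<\nu_i^q$ for all large $q$. By (4), this implies $\delta_i>0$, $\hat\nu_i>0$ and $\pi_i<1$. The last inequality means that

$$s_q:=\frac{G_i(y^q)-H_i(y^q)}{\tau_q}<1\quad\text{for all large }q.\tag{6}$$

Put $R(s):=0$ for $s\le-1$. Complementary slackness and Lemma 2.4 (a) give $\hat H_i=0$ and $\hat G_i=\tau_qR(s_q)$. Therefore

$$\tau_q\big(R(s_q)-s_q\big)=\big(\nabla G_i(y^q)-\nabla H_i(y^q)\big)^T(y^{q+1}-y^q).$$

Let $q(k)$ be the last subproblem of outer iteration $k$. The test in (S.3) yields $R(s_{q(k)})-s_{q(k)}\to0$. By Lemma 2.4 (b), the function $R(s)-s$ is at least $1/2$ for $s\le-1/2$, and it is continuous and positive on $[-1/2,1)$. Thus $s_{q(k)}\to1$. Using (S.3) once more, we obtain

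$$G_i(x^{k+1})-H_i(x^{k+1})=(1+o(1))\,t_k\ge\sigma t_k\ge t_{k+1}$$

for large $k$. This says that $s_{q(k)+1}\ge1$, contradicting (6).

(c) Under LICQ, $\Lambda(x^*)$ is a singleton. With at most one biactive index, there is at most one sign condition to be met. In both cases, the claim follows from (a) and (b). $\square$

### 3.2 A Linear Counterexample

We now show that Theorem 3.2 (c) fails with two biactive indices if LICQ is replaced by MFCQ and CRCQ. Given $\sigma\in(0,1)$, choose constants $a,M,b$, in this order, such that

$$\sigma<a<1,\qquad M\ge1+\max_{0\le s\le a}\tilde c(s),\qquad 0<2Mb\le\min_{0\le s\le a}\big(\tilde R(s)-s\big).\tag{7}$$

This is possible by Lemma 2.4 (b), which also gives

$$M>1,\qquad a+2Mb<1.\tag{8}$$

For $x\in\mathbb R^5$, let $U(x):=ax_1+x_3-x_4$ and $V(x):=x_3-bx_1$. Consider

$$\begin{array}{ll}\min & x_2+x_5\\ \text{s.t.} & x_1+2x_4-\frac5b\,x_3\le x_5,\\ & -x_1\pm\frac14U(x)\pm MV(x)\le x_5\quad\text{(all four choices of signs)},\\ & x_1\le1,\end{array}\tag{9}$$

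together with either complementarity or vanishing constraints for the two pairs

$$(G_1,H_1)=(x_1,x_2),\qquad (G_2,H_2)=(x_3,x_4).$$

All statements below hold for both versions. The first five inequalities in (9) say that $x_5\ge\max\{\psi_0(x),\psi_1(x)\}$, where

$$\psi_0(x):=x_1+2x_4-\tfrac5bx_3,\qquad \psi_1(x):=-x_1+\tfrac14|U(x)|+M|V(x)|.$$

From the viewpoint of [4], this problem is harmless.

**Proposition 3.3** *Let $x^*:=(1,0,b,0,\frac{a+b}4-1)$.*

*(a) The tailored MFCQ and CRCQ hold at every feasible point of (9).*

*(b) The point $x^*$ is the only C- or T-stationary point of (9) and its unique solution. It has no biactive index.*

*(c) For $0<t\le b/5$, the point $x^*$ is the only KKT point of $P(t)$.*

**Proof.** Let $\lambda_0$ and $\omega$ be the multipliers of the first and the last constraint in (9). Let $\kappa$ be the sum of the other four multipliers, and let $\xi,\zeta\in[-\kappa,\kappa]$ be their sums weighted with the signs of the $U$-term and the $V$-term, respectively. Then $\nabla f+Aw=0$ reads

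$$\begin{aligned}\lambda_0+\kappa&=1,& \gamma_1&=\lambda_0-\kappa+\tfrac a4\xi-Mb\zeta+\omega,&\nu_1&=1,\\ && \gamma_2&=-\tfrac5b\lambda_0+\tfrac14\xi+M\zeta,&\nu_2&=2\lambda_0-\tfrac14\xi.\end{aligned}\tag{10}$$

(a) CRCQ holds because all functions are affine. In the homogeneous version of (10), we have $\lambda_0+\kappa=0$. Hence all multipliers vanish, except possibly $\gamma_1=\omega$. These vanish as well, since $\gamma_1x_1=0=\omega(1-x_1)$.

(b), (c) Let $x$ be a C- or T-stationary point, or a KKT point of $P(t)$ with $t\le b/5$. By Definition 2.1 or Lemma 2.3 (c), the system (10) holds with $\gamma_i\nu_i\ge0$ for $i=1,2$. In particular, $\gamma_1\ge0$.

Suppose that $\omega=0$. Since $a<1$ and $Mb<1/2$, the inequality $\gamma_1\ge0$ gives $\kappa\le4\lambda_0$, and therefore $\lambda_0>0$. It follows that

$$\nu_2\ge\lambda_0>0,\qquad\gamma_2\le\lambda_0\big(-\tfrac5b+1+4M\big)<0,$$

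a contradiction. Thus $\omega>0$, so $x_1=1$ and $x_2=0$.

Suppose next that $e:=b/5-x_3>0$. Then $|U(x)|\le1+e+x_4$ and $|V(x)|\le b+e$. Consequently,

$$\psi_1(x)\le-\tfrac14+\tfrac14x_4+\big(\tfrac14+M\big)e<2x_4+\tfrac5be=\psi_0(x).$$

This forces $\kappa=0$ and $\gamma_2<0<\nu_2$, again a contradiction. Hence $x_3\ge b/5$, which implies $x_4=0$ and $\gamma_2=0$.

If $x_3<b$, then $V(x)<0$, so $\zeta=-\kappa$ and $\gamma_2<0$. If $x_3>b$, then $\psi_0(x)<-4<\psi_1(x)$ and $V(x)>0$, so $\lambda_0=0$, $\zeta=1$ and $\gamma_2>0$. Therefore $x_3=b$. One of the first five constraints is active, and we conclude that $x=x^*$.

Conversely, (10) holds at $x^*$ with

$$\lambda_0=0,\quad\kappa=\xi=1,\quad\zeta=-\tfrac1{4M},\quad\omega=1-\tfrac{a+b}4,\quad\gamma=0,\quad\nu=(1,-\tfrac14).$$

These values arise from KKT multipliers of $P(t)$ with $\hat\gamma=0$, $\hat\nu=(1,0)$ and $\delta=(0,\frac18)$.

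Finally, feasible points satisfy $f\ge x_2+\psi_1$, $x_1\le1$ and $x_2\ge0$. Hence the level sets are compact, and (9) has a solution. This solution is C- or T-stationary, so it equals $x^*$. $\square$

The next result solves the linearized problems explicitly.

**Lemma 3.4** *There is a constant $c_0>0$ with the following property. Let $0<t\le1$, and let $x$ and $x^+$ be as in one of these two cases:*

*(a) $x_1-x_2\ge t$, $x_4-x_3\ge t$, and $x^+:=0$.*

*(b) $x_1-x_2=rt$ and $x_4-x_3=st$ with $r\in[0,1)$ and $s\in[0,a]$, and*

$$x^+:=t\Big(r^+,\ 0,\ br^+,\ br^++s^+,\ \tfrac14(ar^+-s^+)-r^+\Big),$$

*where*

$$r^+:=R(r),\qquad s^+:=\min\big\{ar^+,\ \tilde R(s)-(1+\tilde c(s))\,br^+\big\}.\tag{11}$$

*Then $x^+\in L(x;t)$, $\|x^+\|\le2t$, and*

$$f(y)-f(x^+)\ge c_0\|y-x^+\|\qquad\forall y\in L(x;t).\tag{12}$$

*In case (b), we also have*

$$\min\{ar^+,\,s+Mb\}\le s^+\le ar^+.\tag{13}$$

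**Proof.** (a) By Lemma 2.4 (a), we have $0\in L(x;t)$, and each $y\in L(x;t)$ satisfies $y_2=0$ and $y_3\le0\le y_4$. Therefore

$$f(y)=y_5\ge\max\big\{y_1+2y_4+\tfrac5b|y_3|,\ -y_1\big\}.$$

This gives $|y_1|,|y_3|,|y_4|\le y_5$, and so $f(y)\ge\frac12\|y\|$.

(b) The bounds (13) follow from (7) and $0<r^+<1$. They show that the first four components of $x^+$ are nonnegative and that $x_4^+\le(a+b)x_1^+\le x_1^+$. They also give $|x_i^+|\le t$ for all $i$, so $\|x^+\|\le2t$ and $x_1^+\le1$.

Put $C:=1+\tilde c(s)\le M$. The two linearized $\Phi$-constraints are $y_1+c(r)y_2\le x_1^+$ and $y_4+\tilde c(s)y_3\le t\tilde R(s)$. The second one can be rewritten as

$$U(y)\ge(a+Cb)y_1+CV(y)-t\tilde R(s).\tag{14}$$

By (11), we have $V(x^+)=0$ and

$$U^+:=U(x^+)=\max\{0,\ (a+Cb)x_1^+-t\tilde R(s)\}.$$

Hence $x^+$ satisfies both constraints. Moreover, $x_5^+=\psi_1(x^+)\ge-x_1^+$ and $\psi_0(x^+)\le-2x_1^+$. Thus $x^+\in L(x;t)$.

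Now let $y\in L(x;t)$. Then $y_2\ge0$ and $e:=x_1^+-y_1\ge0$. If $U^+>0$, then (14) and (8) give $U^+-U(y)\le e+M|V(y)|$, and therefore

$$|U(y)|-U^+\ge|U(y)-U^+|-2e-2M|V(y)|.$$

This inequality is trivially true if $U^+=0$. Using $y_5\ge\psi_1(y)$, we obtain

$$\begin{aligned}f(y)-f(x^+)&\ge y_2+e+\tfrac14\big(|U(y)|-U^+\big)+M|V(y)|\\ &\ge y_2+\tfrac12e+\tfrac14|U(y)-U^+|+\tfrac M2|V(y)|.\end{aligned}$$

Hence the five linear forms $y_1,y_2,U,V,f$, evaluated at $y-x^+$, are bounded in absolute value by $4(f(y)-f(x^+))$. These forms are linearly independent and do not depend on $t,r,s$. This proves (12). $\square$

We can now state our first main result.

**Theorem 3.5** *Let $\theta$ be any regularization function, let $\sigma\in(0,1)$, and consider (9) as an MPEC or as an MPVC. There is a constant $\rho>0$ such that every run of Algorithm 3.1 with this $\sigma$ and with*

$$t_0\le1,\qquad\varepsilon_k\le\rho\ \ \forall k,\qquad x_1^0-x_2^0\ge t_0,\qquad x_4^0-x_3^0\ge t_0,\qquad\beta\|x^0\|\le\rho$$

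*is well defined, and the sequence of all its iterates converges to the origin. The origin is not C-stationary in the MPEC case and not T-stationary in the MPVC case.*

**Proof.** Starting from $r_1=s_1=0$, define $(r_j,s_j)$ recursively by (11). By Lemma 2.4 (b), the sequence $\{r_j\}$ increases strictly, and its limit is $1$ because $R$ has no fixed point in $[0,1)$. By (13), we have $s_j\le ar_j$, and $\{s_j\}$ is nondecreasing. Its limit $\bar s\le a$ satisfies $\bar s\ge\min\{a,\bar s+Mb\}$, so $\bar s=a$.

Put $\bar x^1:=0$, and let $\bar x^{j+1}$ be the point $x^+$ from Lemma 3.4 (b) for $t=1$ and $(r,s)=(r_j,s_j)$. Then

$$\bar x^j\to(1,0,b,a+b,-1).\tag{15}$$

Since $a>\sigma$, there is an $N\ge2$ such that $r_j,s_j\ge\sigma$ for all $j\ge N$. Choose

$$0<\rho<\min\{1,\ c_0/4,\ r_2-r_1,\ \dots,\ r_N-r_{N-1}\}.$$

Let $Q$ be the objective function of (5). In the situation of Lemma 3.4, the convexity of $Q$ and (12) give

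$$Q(y)-Q(x^+)\ge\big(c_0-\beta\|x^+-x\|\big)\|y-x^+\|\qquad\forall y\in L(x;t).$$

Thus $x^+$ is the unique solution of (5) whenever $\beta\|x^+-x\|<c_0$. The assumptions on $x^0$ imply $\|x^0\|\ge t_0$. Hence each step considered below has length at most $\max\{\|x^0\|,4t_0\}\le4\|x^0\|$, and this condition is satisfied.

We show by induction that

$$x_1^k-x_2^k\ge t_k,\qquad x_4^k-x_3^k\ge t_k.\tag{16}$$

For $k=0$, this is an assumption. If (16) holds for $k$, then Lemma 3.4 (a) gives $x^{k,1}=0$, and Lemma 3.4 (b) gives $x^{k,j}=t_k\bar x^j$ for all subsequent inner iterates. By (15), the inner loop terminates.

The first step has length $\|x^k\|\ge t_k>\varepsilon_kt_k$. For $1\le j<N$, the step from $x^{k,j}$ has length at least $(r_{j+1}-r_j)t_k>\varepsilon_kt_k$. Therefore $x^{k+1}=t_k\bar x^j$ for some $j\ge N$. The two differences in (16), evaluated at this point, are $r_jt_k$ and $s_jt_k$. Both are at least $\sigma t_k\ge t_{k+1}$, which completes the induction.

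Since $\|x^{k,j}\|\le2t_k$ for $j\ge1$, the iterates converge to the origin. The last assertion follows from Proposition 3.3 (b). $\square$

The failure comes from the interaction of the two pairs. Each inner loop stalls because the first pair cannot pass the point $(t_k,0)$. Reducing the parameter releases this pair, but it also confines the second pair to $x_3\le0$, where the origin is optimal. The next step therefore returns to the origin, and the first pair is caught again. Meanwhile, the segment from the origin to $x^*$ is feasible, and $f$ decreases linearly along it.

**Remark 3.6** (a) The admissible starting points form a set with nonempty interior whenever $\beta t_0<\rho$. Multiplying $f$ by a large constant has the same effect as reducing $\beta$, so any prescribed $\beta$ and $t_0\le1$ can be accommodated.

(b) The Hessian of the Lagrangian of $P(t)$ is negative semidefinite for (9). Its projection onto the positive semidefinite matrices is $B=0$, which is covered by the theorem.

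(c) The proof uses the test in (S.3) only to ensure that each inner loop performs at least $N$ steps. Any other stopping rule with this property leads to the same limit, even if each inner loop is replaced by its limit point.

**Example 3.7** For $\theta(s)=\frac18(-s^4+6s^2+3)$, one finds

$$\tilde R(s)-s=\frac{(1-s)(s+3)}{4(s+2)},\qquad1+\tilde c(s)=\frac4{(1-s)^2(s+2)}.$$

On $[0,\frac12]$, the first function is at least $7/40$ and the second is at most $32/5$. Hence $a=1/2$, $M=8$ and $b=1/100$ satisfy (7) for every $\sigma<1/2$. The optimal value of (9) is $-0.8725$, whereas the runs from Theorem 3.5 converge to a point with value $0$. $\Diamond$

## 4 The Number of Regularization Parameters

### 4.1 An Exponential Lower Bound

Theorem 3.2 excludes the above failure under LICQ. We now show that, even then, the parameter may have to be reduced exponentially often. The argument does not depend on how the steps are selected.

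**Definition 4.1** *A finite or infinite sequence $\{x^j\}$ is a* linearization sequence *with parameters $\tau_0\ge\tau_1\ge\dots>0$ if, for each step $j$, there is a $y^j\in L(x^j;\tau_j)$ with $x^{j+1}\in[x^j,y^j]$. We say that $x^J$, $J\ge1$,* uses $K$ parameters *if the set $\{\tau_0,\dots,\tau_{J-1}\}$ has $K$ elements.*

This definition allows arbitrary Hessian approximations, step sizes in $[0,1]$, and additional trust-region constraints. It places no restriction on the number of steps per parameter or on the size of the reductions.

For $l\ge1$ and $x=(z,u,v)\in\mathbb R\times\mathbb R^l\times\mathbb R^l$, consider the MPEC

$$\begin{array}{ll}\min&-z\\ \text{s.t.}&0\le z\le2^l,\\ &u_1-v_1=z-2^{l-1},\\ &u_i-v_i=u_{i-1}+v_{i-1}-2^{l-i}\quad\forall i=2,\dots,l,\\ &u_i\ge0,\ v_i\ge0,\ u_iv_i=0\quad\forall i=1,\dots,l,\end{array}\tag{17}$$

with $(G_i,H_i)=(u_i,v_i)$. On $[0,2^l]$, define

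$$T_1(z):=z-2^{l-1},\qquad T_i(z):=|T_{i-1}(z)|-2^{l-i}.$$

For each $z\in[0,2^l]$, there is exactly one feasible point, and it satisfies $u_i-v_i=T_i(z)$.

By induction, $T_i$ takes the values $\pm2^{l-i}$ alternately at the multiples of $2^{l-i+1}$ and is affine in between. Hence its zeros are the odd multiples of $2^{l-i}$, and $|T_i(z)|$ is the distance from $z$ to these zeros. In particular, each $q\in\{1,\dots,2^l-1\}$ is a zero of exactly one function $T_{i(q)}$, and there is a sign $\chi_q\in\{-1,1\}$ such that

$$\chi_qT_{i(q)}(z)=z-q\qquad\text{for }|z-q|\le1.\tag{18}$$

**Proposition 4.2** *Let $x^*$ be given by $z=2^l$, $u_i=2^{l-i}$ and $v=0$.*

*(a) MPEC-LICQ holds at every feasible point of (17).*

*(b) The point $x^*$ is the unique solution and the only C-stationary point of (17). It has no biactive index.*

*(c) For every $t\in(0,1]$, the point $x^*$ is the only KKT point of $P(t)$.*

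**Proof.** Let $\mu_i$ be the multipliers of the equations, put $\mu_{l+1}:=0$, and let $\lambda_-,\lambda_+$ belong to the lower and upper bound on $z$. In both $Aw=0$ and $\nabla f+Aw=0$, the components corresponding to $u_i$ and $v_i$ give $\gamma_i=\mu_i-\mu_{i+1}$ and $\nu_i=-\mu_i-\mu_{i+1}$. Thus

$$\gamma_i\nu_i=\mu_{i+1}^2-\mu_i^2.\tag{19}$$

(a) Let $Aw=0$, where $w$ is supported on the active columns. Then $\mu_1=\lambda_+-\lambda_-$. If $0<z<2^l$, we have $\mu_1=0=\mu_{l+1}$, and at most one index is biactive, so (19) gives $\mu=0$. If $z\in\{0,2^l\}$, no index is biactive, and (19) again gives $\mu=0$. At most one bound is active, so $w=0$ in both cases.

(b), (c) At a C-stationary point, or at a KKT point of $P(t)$, all products in (19) are nonnegative. Hence $\mu=0$. The $z$-component of the stationarity equation then gives $\lambda_+-\lambda_-=1$, so $z=2^l$. The equations in (17), together with Lemma 2.3 (a) in the case of $P(t)$, now yield $u_i=2^{l-i}$ and $v_i=0$ successively for $i=1,\dots,l$. Conversely, $x^*$ is clearly optimal, and it is a KKT point with $\lambda_+=1$ as the only nonzero multiplier. $\square$

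The following is our second main result.

**Theorem 4.3** *Let $\theta$ be any regularization function, and let $\{x^j\}$ be a linearization sequence for (17) with $x^0$ feasible and $\tau_0\le1/4$. If $x^J$ uses $K$ parameters, then*

$$z^J<z^0+K+1.$$

*In particular, if $z^0=0$, then $f(x^J)-f(x^*)>2^l-K-1$, and reaching $x^*$ requires at least $2^l$ parameters.*

**Proof.** The proof has three steps. We first show that the iterates stay close to the feasible curve. We then show that no step can pass one of its kinks, and finally that a change of parameter passes at most one.

*Step 1.* Put

$$E(x;\tau):=\sum_{i=1}^l\max\{0,\Phi(u_i,v_i;\tau)\}.$$

Call $(x,\tau)$ *admissible* if $x$ satisfies all linear constraints of (17), $0<\tau\le\tau_0$, and $E(x;\tau)\le\tau_0-\tau$. Call an index $i$ *relaxed* if $|u_i-v_i|<\tau$. We claim that an admissible pair has at most one relaxed index and satisfies

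$$|u_i-v_i-T_i(z)|\le\tfrac14\qquad\forall i=1,\dots,l.\tag{20}$$

Let $n_i$ be the number of relaxed indices less than $i$. We have $u_k+v_k=|u_k-v_k|+2\min\{u_k,v_k\}$. Induction on $i$ and (3) therefore give

$$|u_i-v_i-T_i(z)|\le\sum_{k<i}2\min\{u_k,v_k\}\le E(x;\tau)+n_i\tau.$$

The right-hand side is at most $\tau_0$ if $n_i\le1$. If there were two relaxed indices, the first two would both satisfy $|T_i(z)|<\tau+\tau_0\le1/2$. Then $z$ would have distance less than $1/2$ from two different integers, which is impossible. This proves the claim.

The pair $(x^0,\tau_0)$ is admissible. Let $(x,\tau)$ be admissible and $y\in L(x;\tau)$. Since the concave function $\Phi$ lies below its linearization, we have

$$E\big((1-\alpha)x+\alpha y;\tau\big)\le(1-\alpha)E(x;\tau)\qquad\forall\alpha\in[0,1].$$

Hence all points of $[x,y]$ are admissible with parameter $\tau$. Next, let $0<\tau'<\tau$. At most one index is relaxed, so Lemma 2.3 (b) gives

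$$E(x;\tau')\le E(x;\tau)+\tau-\tau'\le\tau_0-\tau'.$$

Thus admissibility is preserved throughout the sequence, and (20) holds on every segment $[x^j,x^{j+1}]$.

*Step 2.* For $q\in\{1,\dots,2^l-1\}$, put $D_q(x):=\chi_q(u_{i(q)}-v_{i(q)})$. By (18) and (20), the points of these segments satisfy

$$D_q\ge\tfrac14\ \text{ if }z=q+\tfrac12,\qquad D_q\le-\tfrac14\ \text{ if }z=q-\tfrac12.\tag{21}$$

We say that $q$ is *passed* at $(x,\tau)$ if

$$z\ge q+\tfrac12,\qquad\text{or}\qquad z>q-\tfrac12\ \text{ and }\ D_q(x)\ge\tau.$$

Suppose that $q$ is passed at $(x^{j+1},\tau_j)$ but not at $(x^j,\tau_j)$. Then $z^j<q+\frac12$. The segment $[x^j,x^{j+1}]$ contains a point $x'$ with $z'>q-\frac12$ and $D_q(x')\ge\tau_j$. Indeed, if $z^{j+1}<q+\frac12$, we take $x'=x^{j+1}$. Otherwise, we take the point with $z'=q+\frac12$ and use (21).

Lemma 2.4 (c) now implies $D_q(x^j)\ge\tau_j$. Since $q$ is not passed at $(x^j,\tau_j)$, we must have $z^j\le q-\frac12$. Hence $[x^j,x']$ contains a point with $z=q-\frac12$, at which $D_q$ is negative by (21). But $D_q$ is linear and positive at both endpoints. This contradiction shows that a step never increases the number of passed integers.

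*Step 3.* For fixed $x$, a change of $\tau$ can only affect an integer $q$ with $|z-q|<\frac12$, and there is at most one such integer. Fewer than $z^0+\frac12$ integers are passed at $(x^0,\tau_0)$, and more than $z^J-\frac32$ are passed at $(x^J,\tau_{J-1})$. In between, the parameter changes $K-1$ times. Therefore

$$z^J-\tfrac32<z^0+\tfrac12+K-1,$$

which is the assertion. $\square$

For instance, suppose that $z^0=0$ and that each reduction multiplies the parameter by at most $\sigma<1$. Then $x^*$ cannot be reached before the parameter has fallen to $\sigma^{2^l-1}\tau_0$ or below, although the very first regularized problem is already exact. The restriction $\tau_0\le1/4$ only fixes the scale: multiplying the constant terms in (17) by $4\tau_0$ gives an instance for any prescribed $\tau_0$.

The bound also holds for MPVCs. If $u\ge0$ is regarded as a standard inequality and the pairs $(u_i,v_i)$ as vanishing constraints, then neither the feasible set nor $P(t)$ changes. The resulting MPVC satisfies MPVC-CRCQ everywhere, and MPVC-LICQ and strict complementarity at $x^*$. So the closing observation of [4, Section 4] applies to it, and yet $2^l$ parameters are needed.

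### 4.2 Sharpness of the Bound

The starting point with $z^0=0$ has no biactive index, and the feasible set of (17) is connected. No affine example with these two properties can force more than $2^l$ parameters.

**Proposition 4.4** *Consider an MPEC (1) with affine $g,h,G_i,H_i$. Let $x^0$ be a feasible point without biactive indices, and let $\bar x$ lie in the same connected component of the feasible set. Then, for every $\bar\tau>0$, there is a finite linearization sequence from $x^0$ to $\bar x$ with $\tau_0\le\bar\tau$ which uses at most $2^l$ parameters.*

**Proof.** The feasible set is the union of at most $2^l$ polyhedra, called branches, which are obtained by imposing $G_i=0$ or $H_i=0$ for each $i$. By connectedness, there are distinct branches $X_1,\dots,X_K$, $K\le2^l$, and points $p^0=x^0,p^1,\dots,p^K=\bar x$ with $p^{k-1},p^k\in X_k$.

For feasible $x$, let $S(x)$ be the set of those functions $G_i,H_i$ which are positive at $x$. We use two kinds of steps.

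(i) Let $x,y$ be feasible with $S(y)\subseteq S(x)$, and let $t$ not exceed any positive value $G_i(x)$ or $H_i(x)$. Then $y\in L(x;t)$. Indeed, every function $G_i,H_i$ that vanishes at $x$ also vanishes at $y$, and Lemma 2.4 (a), (b) apply.

(ii) Let $x,y$ lie in a common branch and $t>0$. Then $x+\alpha(y-x)\in L(x;t)$ for small $\alpha>0$. Indeed, if $|G_i(x)-H_i(x)|<t$, the $\Phi$-constraint is inactive at $x$ by (3). Otherwise, its linearization holds on the whole branch.

Since $x^0$ has no biactive index, we have $S(p^1)\subseteq S(x^0)$. With a sufficiently small first parameter, a step of type (i) leads to $p^1$. If $K>1$, a step of type (ii) with the same parameter leads to a point $x=p^1+\alpha(p^2-p^1)$, $0<\alpha<1$, which satisfies $S(p^2)\subseteq S(x)$. We now reduce the parameter so that (i) leads to $p^2$, and continue in this way. The point $p^K$ is reached with at most $K$ parameters. $\square$

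## 5 Final Remarks

The theorems of [4] concern KKT points of the regularized problems and remain valid. Our examples mark the limits of their algorithmic content. For convergent runs of Algorithm 3.1, the tailored CPLD gives the sign conditions only index by index, and two biactive indices suffice to destroy C- and T-stationarity. Under MPEC-LICQ, exactness of the regularized problem does not prevent an exponential number of parameter reductions.

All results assume exact arithmetic and exactly satisfied linearized constraints. Section 3 does not cover damped steps, indefinite or unbounded matrices, or parameter sequences with $\sup_k t_{k+1}/t_k=1$, whereas Section 4 allows all of these. Neither section covers methods that may violate the linearized constraints, such as elastic or penalty methods, or rules that occasionally increase $t$. It would be interesting to know which of these modifications restores C- or T-stationarity under the tailored CPLD.
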